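# HitBudget: Oracle-Free Batch Sizes from Historical Hits

Claude

*Autonomous unpublished manuscript*

## Abstract

ConfHit guarantees that a generated batch contains a hit by testing it against the inactive molecules of past campaigns. The active molecules play no part in its calibration. We ask what they can guarantee: given the density-ratio weights $w_i$ of the hits among $n$ historical records, how many candidates must be generated to obtain $r$ new hits? We prove that a Bayesian-bootstrap answer controls the frequentist error for every distribution, sample size, target $r$ and level $\alpha$, with no bound on the weights. For $r=1$, the answer is the smallest $N$ with $\prod_i(1+Nw_i/n)\ge1/\alpha$. The proof rests on a plug-in inequality that contains Gaffke's recently proved conjecture as a special case. When no single molecule is likely to be a hit, the rule is asymptotically optimal on every instance, up to a constant factor in $\alpha$. For generators seeded with the historical hits themselves, a determinant replaces the product.

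## 1 Introduction

Generative models propose molecules far faster than laboratories can test them, so a campaign must decide in advance whether a batch is worth making. ConfHit (Laghuvarapu, Jin and Sun, 2026) supports this decision without an experimental oracle. It returns a batch when the candidates look unlike the reweighted *inactive* historical records.

A batch can also be safe for a different reason: the generator may favor molecules like those that were active before, and the batch may be large enough. The evidence for this lies in the records that ConfHit sets aside, which raises the question:

> *Given only the historical hits and their density ratios, how many candidates must be generated to obtain $r$ new hits with error at most $\alpha$?*

There are three obstacles. (i) *Few hits:* a history may hold only a handful, which rules out normal approximations. (ii) *Uneven weights:* density ratios may be unbounded. (iii) *Adaptive size:* the batch size is computed from the history that justifies it, so guarantees for a fixed size do not apply.

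We introduce HitBudget, which handles all three. Our contributions are as follows.

- We give an explicit batch size with finite-sample error control for every $r$. It requires one historical hit of positive weight (Theorem 1).
- We prove a general inequality for replacing unknown means by observations inside a data-dependent decision (Theorem 2).
- We treat generators seeded with the historical hits, without sample splitting (Theorem 4).
- We prove converse bounds (Theorems 6 and 7) and identify a regime where ConfHit cannot match the rule, whatever its score (Proposition 8).

**Related Work.** Conformal methods for generation typically need labels of generated samples (Quach et al., 2023; Kladny et al., 2024). Oracle-free methods assess a given pool of candidates (Jin and Candès, 2023; Laghuvarapu et al., 2026; Choi, 2026). Batch predictive inference (Lee et al., 2024) also fixes the batch size beforehand. Fannjiang and Park (2025) certify population quantities such as the hit rate. Converting a bound on that rate into a batch size spends the error budget in two separate steps.

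Our statistic is an unnormalized Bayesian bootstrap (Rubin, 1981), combined with a gamma pivot in the manner of the melding of Fay et al. (2015). Neither construction is automatically valid. Gaffke (2005) conjectured that a Bayesian-bootstrap test for a nonnegative mean is valid, and Vlassis and Thomas (2026) proved it. Theirs is the closest result. We borrow their scheme of two-point reduction and ordered insertion into chains, along with an identity for exponential sums. We extend it from a fixed null hypothesis to arbitrary means and data-dependent thresholds. We cite their argument from memory, and our proof is complete without it.

## 2 Problem Formulation

**Data and distributions.** The history $(X_i,Y_i)_{i\le n}$ is i.i.d. from $P$, with $Y_i=1$ marking a hit. Independently, candidates $(X_{n+j},Y_{n+j})_{j\ge1}$ are i.i.d. from $Q$, and their labels are hidden. As in ConfHit, $dQ/dP(x,y)=w(x)$. We take $w$ as known until Section 3.3. Write
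$$\mu(x)=P(Y=1\mid X=x),\qquad \pi=P(Y=1),\qquad \rho=Q(Y=1),\qquad Z_i=w(X_i)Y_i .$$
Then $\mathbb E Z_i=\rho$.

**Guarantees.** Fix an integer $r\ge1$ and $\alpha\in(0,1)$. A procedure either abstains or returns a batch. It is *valid* if, for every $\mu$,
$$\mathbb P(\text{it returns a batch with fewer than } r \text{ hits})\le\alpha. \tag{1}$$
For $r=1$ this is ConfHit's design guarantee. ConfHit also offers a certification guarantee conditional on the candidates' labels, which we do not claim.

Throughout, $E_1,E_2,\dots$ are standard exponentials and $\Gamma_r$ is $\mathrm{Gamma}(r,1)$. They are independent of each other and of the data. Let $F_r(x)=\mathbb P(\Gamma_r>x)=\mathbb P(\mathrm{Poisson}(x)<r)$.

## 3 Method

### 3.1 Design: a bootstrap batch size

If $\rho$ were known and small, $nt$ candidates would fall short with probability about $F_r(nt\rho)$. We replace $n\rho$ by $\sum_iZ_iE_i$ and average over the exponentials. For $z\in[0,\infty)^n$, define
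$$q_z(t)=\mathbb E\,F_r\Big(t\sum_i z_iE_i\Big).$$
This is the probability that independent geometric variables on $\{0,1,\dots\}$ with means $tz_i$ sum to less than $r$. With $h$ historical hits, it can be computed exactly in $O(hr)$ operations. If $z\neq0$, it decreases continuously and strictly from 1 to 0.

> **Algorithm 1: HitBudget**
> 1. If every $Z_i$ is zero, abstain and set $\hat t=\hat N=\infty$.
> 2. Otherwise solve $q_Z(\hat t)=\alpha$.
> 3. Return the first $\hat N=\lceil n\hat t+(r-1)\max(1,\hat t)\rceil$ candidates.

For $r=1$, this reads
$$\hat N=\min\Big\{N:\ \prod_{i:Y_i=1}\Big(1+\frac{N\,w(X_i)}{n}\Big)\ge\frac1\alpha\Big\}.$$

**Theorem 1.** *HitBudget satisfies (1) for all $P$, $Q$, $n$, $r$ and $\alpha$.*

The proof is in Appendix A.2. Under a hard budget, one may abstain whenever $\hat N$ exceeds it. A pre-trained predictor can be used to filter the generator, with $Q$ and $w$ then referring to the filtered distribution.

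**Example.** Let $n=10^4$, $\alpha=0.1$ and $w\in\{0,100\}$, and suppose five hits have weight 100. The two-step baseline takes the 95% Clopper–Pearson bound $\rho\ge0.0197$, which is also Gaffke's bound here. It spends the remaining 5% on the batch.

| Target $r$ | 1 | 2 | 3 |
|---|---|---|---|
| HitBudget | 59 | 106 | 150 |
| Two-step baseline (rounded) | 150 | 240 | 320 |

The budget that the baseline needs for one hit suffices for three.

### 3.2 Validity: a plug-in inequality

For $z\in\mathbb R^n$ and $v>0$, let
$$K(z;v)=\mathbb P\Big(\sum_i z_iE_i\le v\,\Gamma_r\Big),$$
so that $q_z(t)=K(z;1/t)$. Suppose we tune $v$ as though the observations were their own means. The next theorem says that this is safe on average. Its proof is in Appendix A.1.

**Theorem 2 (Plug-in inequality).** *Let $v_0\ge0$, and let $Z_1,\dots,Z_n\ge-v_0$ be independent and integrable, with mean vector $m$. Let $\mathcal S\subseteq[-v_0,\infty)^n$ and $v:\mathcal S\to(0,\infty)$ be measurable. If $v(z)\ge v_0$ and $K(z;v(z))\le\alpha$ for every $z\in\mathcal S$, then*
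$$\mathbb E\big[K(m;v(Z))\,\mathbf 1\{Z\in\mathcal S\}\big]\le\alpha .$$

**Remark (Gaffke's conjecture).** Let $W_i\ge0$ be independent with means at most 1. Take $Z_i=W_i-1$, $r=1$, $v\equiv v_0=1$ and $\mathcal S=\{z:K(z;1)\le\alpha\}$. Then $K(m;1)=1$, so $K(Z;1)$ is a valid p-value. This is Gaffke's statistic, and the conclusion is the theorem of Vlassis and Thomas. Theorem 1 needs the general case, in which $v$ varies with the data and $K(m;v)<1$.

### 3.3 Robustness to density ratio estimation

ConfHit's robustness bound involves errors in products of $N$ weights. Here, errors matter only through one expectation.

**Corollary 3.** *Run HitBudget with a function $\hat w\ge0$ fixed independently of the data. If $\mathbb E_P[\hat w(X)Y]\le\rho$, then (1) holds, even if $Q$ has no density with respect to $P$. If $r=1$ and $\mathbb E_P[\hat w(X)Y]\le C\rho$ with $C\ge1$, the error is at most $\alpha^{1/C}$.*

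In particular, underestimating weights is always safe, and weights of inactive molecules are irrelevant. The proof is in Appendix A.2.

### 3.4 Generators seeded with the historical hits

A common use of known hits is to generate analogs of them. Let $Q(\cdot\mid x')$ be a fixed analog generator with density $w(x',\cdot)$ relative to $P_X$, and let labels follow $\mu$. We draw $k$ independent analogs of each historical hit. The batch now depends on the calibration data, so Theorem 1 does not apply.

For the hits $D=\{x_1,\dots,x_h\}$, define the matrix $\mathcal L$ by
$$\mathcal L_{ij}=-w(x_j,x_i)\quad(i\ne j),\qquad \mathcal L_{ii}=\sum_{j\ne i}w(x_j,x_i).$$
Choose
$$\hat k(D)=\min\Big\{k\ge1:\ \det\Big(I+\frac kn\mathcal L\Big)\ge\frac1\alpha\Big\},$$
and abstain if there is no such $k$. The empty determinant equals 1.

**Theorem 4.** *If $\pi<1$, this rule returns a batch with no hit with probability at most $\alpha/(1-\pi)$. If the number of historical records is $\mathrm{Poisson}(n)$, the bound is $\alpha$.*

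The determinant counts, with weights, the ways in which the known hits could have been discovered from one another. The proof is in Appendix A.3.

## 4 Optimality and Comparisons

We return to a fixed generator with known weights. Proofs are in Appendices A.4–A.6.

**Comparison with an oracle.** An oracle that knows $\rho$ needs $(1+o(1))F_r^{-1}(\alpha)/\rho$ draws as $\rho\to0$. HitBudget matches this once the effective number of historical hits is large.

**Proposition 5.** *Fix $r$ and $\alpha$. If $\rho\to0$ and $n\rho^2/\mathbb EZ_1^2\to\infty$, then $\rho\hat N\to F_r^{-1}(\alpha)$ in probability.*

**Sharpness.** For $r=1$ and small $\rho$, the slack in Theorem 1 is worth at most one hit, on every distribution.

**Theorem 6.** *Let $r=1$ and $Z_i\le\bar w$, where $\bar w>0$. Run HitBudget with one fictitious hit of weight $\bar w$ added and $n$ unchanged. Its error is then at least $\alpha-\rho-1/n$.*

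**Comparison with all valid procedures.** Let $\varepsilon=\sup_x\mu(x)$. Small $\varepsilon$ means that no single molecule is likely to be a hit. The next result allows arbitrary weights and arbitrarily few historical hits.

**Theorem 7.** *Fix $r$ and $0<\alpha<\delta<1$. Consider instances with $n\to\infty$ and $\varepsilon\to0$, and budgets $N\ge r$ with $N\rho=O(1)$. Take any valid procedure that sees the history, $P_X$, $Q_X$ and the features of $N$ candidates. Let $A$ be the event that it returns some subset of them. Then*
$$\mathbb P\big(A\text{ and }\hat N_{\alpha/\delta}>N\big)\le\delta+o(1),$$
*where $\hat N_{\alpha/\delta}$ is the HitBudget size at level $\alpha/\delta$.*

For example, any generation budget that suffices for a competitor at level $\alpha$ suffices for HitBudget at level $10\alpha$, outside an event of probability $0.1+o(1)$.

**Comparison with ConfHit.** Reaching the design guarantee through certification is costly in this regime.

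**Proposition 8.** *Let $\varepsilon<1$. For any pre-trained score and budget $N$, ConfHit returns a batch with probability at most*
$$\alpha+\frac{\sqrt{\varepsilon\min(N\rho,\,n\pi)/2}}{1-\varepsilon}.$$

Suppose $w>0$, $n\pi=5$ and $\varepsilon\to0$. Then ConfHit returns a batch with probability at most $\alpha+o(1)$, at any budget. HitBudget returns one with probability above $0.99$.

## 5 Conclusion

The weights of the historical hits suffice to size a batch with finite-sample error control. When individual candidates are hard to predict, no valid procedure can do much better by using the rest of the data.

**Limitations.** Guarantee (1) averages over the history. Unlike ConfHit, HitBudget needs the scale of the density ratio, or a lower bound on it. We do not claim optimality when some molecules are likely hits. Theorems 4 and 6 are proved only for $r=1$. We report no molecular experiments.

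## A Technical Proofs

### A.1 Proof of Theorem 2

Fix $\sigma>0$ and an independent standard normal $G$. For a real vector $c$ of any length, let $g_c$ be the density of $\sigma G+\sum_ic_iE_i$. It is smooth and positive, and it vanishes at infinity. It is log-concave because convolution preserves log-concavity. Set
$$H(c)=\int_{-\infty}^0g_c,\qquad f(c)=g_c(0).$$
Both functions are symmetric in the coordinates of $c$.

**Lemma A.1.**

*(a) $H(c,s)-H(c,s')=(s'-s)f(c,s,s')$. In particular, $H$ strictly decreases in each coordinate.*

*(b) For real $m\le b$, the ratio $R(c)=f(c,m)/f(c,b)$ is nondecreasing in each coordinate of $c$.*

*Proof.* The characteristic function of $sE_1$ is $(1-is\xi)^{-1}$, so
$$g_c=g_{c,s}+s\,g_{c,s}'. \tag{2}$$
Hence $g_{c,s}-g_{c,s'}=(s'-s)g'_{c,s,s'}$. Integrating gives (a).

For (b), let $s\le s'$, let $y$ collect the other coordinates, and put $g=g_{y,s,s',m,b}$. Applying (2) twice gives
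$$f(y,s,m)=g(0)+(s'+b)g'(0)+s'b\,g''(0),$$
and likewise for the other three pairs. Expanding,
$$f(y,s,m)f(y,s',b)-f(y,s,b)f(y,s',m)=(s'-s)(b-m)\big(gg''-g'^2\big)(0).$$
This is nonpositive by log-concavity. ∎

A *path* $\gamma$ is a sequence $c^0,\dots,c^\ell$ in which each step strictly increases one coordinate. Its measure $\nu_\gamma$ gives mass $H(c^l)-H(c^{l+1})$ to $c^l$, with the convention $H(c^{\ell+1})=0$. Thus
$$\nu_\gamma\{c^l,\dots,c^\ell\}=H(c^l). \tag{3}$$
Call $\gamma$ an *$a$-path* if every coordinate that increases is at most $a$ just before it increases, and some coordinate of $c^\ell$ is at most $a$.

Given $a<b$, the *lifts* of an $a$-path are
$$\gamma_j=\big((c^0,a),\dots,(c^j,a),(c^j,b),\dots,(c^\ell,b)\big),\qquad 0\le j\le\ell,$$
together with $\gamma_{-1}=\big((c^0,b),\dots,(c^\ell,b)\big)$. Every lift is again an $a$-path.

**Lemma A.2 (Insertion).** *Let $(c^l)_{l\le\ell}$ be an $a$-path, let $a<m<b$, and set $p=(m-a)/(b-a)$. Let $\gamma=((c^l,m))_{l\le\ell}$. For a function $\varphi$ nondecreasing in its last coordinate, put $\bar\varphi(c,m)=(1-p)\varphi(c,a)+p\,\varphi(c,b)$. Then some lift satisfies $\nu_{\gamma_j}(\varphi)\ge\nu_\gamma(\bar\varphi)$.*

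*Proof.* Write $A_l=H(c^l,a)$, $M_l=H(c^l,m)$ and $B_l=H(c^l,b)$, all taken to be zero at $l=\ell+1$. By Lemma A.1(a),
$$\theta_l:=\frac{A_l-M_l}{A_l-B_l}=p\,R(c^l,a)\in(0,1),\qquad 0\le l\le\ell .$$
By Lemma A.1(b), $\theta_l$ is nondecreasing. Set $\theta_{-1}=0$ and $\theta_{\ell+1}=1$, and form the convex combination
$$\nu=\sum_{j=-1}^{\ell}(\theta_{j+1}-\theta_j)\,\nu_{\gamma_j}.$$

By (3), the vertices with index at least $l$ have mass $A_l$ under $\nu_{\gamma_j}$ if $j\ge l$, and mass $B_l$ otherwise. Their $\nu$-mass is therefore $(1-\theta_l)A_l+\theta_lB_l=M_l$. So the pair $\{(c^l,a),(c^l,b)\}$ has $\nu$-mass $M_l-M_{l+1}$.

The vertex $(c^l,b)$ lies on the lifts with $j\le l$, so its $\nu$-mass is $\theta_{l+1}(B_l-B_{l+1})$. We claim that
$$\theta_{l+1}(B_l-B_{l+1})\ge p\,(M_l-M_{l+1}). \tag{4}$$
For $l<\ell$, let $s\le a$ be the value in $c^l$ of the coordinate that increases. Both parts of Lemma A.1 give
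$$\frac{M_l-M_{l+1}}{B_l-B_{l+1}}=R(c^{l+1},s)\le R(c^{l+1},a)=\frac{\theta_{l+1}}p .$$
For $l=\ell$, obtain $c'$ from $c^\ell$ by raising a coordinate that is at most $a$ to a large value. The same computation, together with $pR(c',a)\le1$, gives
$$B_\ell-H(c',b)\ge p\,\big(M_\ell-H(c',m)\big).$$
Sending that value to infinity yields $B_\ell\ge pM_\ell$, which proves (4).

Thus $\nu$ gives each pair the mass that $\nu_\gamma$ gives $(c^l,m)$, and it puts at least a fraction $p$ of that mass on the upper vertex. Hence $\nu(\varphi)\ge\nu_\gamma(\bar\varphi)$. Some lift does at least as well as the mixture. ∎

*Proof of Theorem 2.*

**Step 1: reduction.** An integrable law on $[-v_0,\infty)$ is a mixture of laws with the same mean, each supported on at most two points of that interval. This is the decomposition used in the Skorokhod embedding. Conditioning on independent mixing variables, we may assume $Z_i\in\{a_i,b_i\}$, where either $a_i<m_i<b_i$ or $a_i=m_i=b_i$. Relabel so that $-v_0\le a_1\le\dots\le a_n$.

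Restrict $\mathcal S$ to the finite support of $Z$. If it becomes empty, there is nothing to prove. Otherwise let
$$u(z)=(-v(z),\dots,-v(z))\in\mathbb R^r,\qquad \alpha_\sigma=\max_{z\in\mathcal S}H(u(z),z).$$
Since $v(z)>0$, the variable $\sum_iz_i'E_i-v(z)\Gamma_r$ has no atoms for any $z'$. So $H(u(z),z')\to K(z';v(z))$ as $\sigma\to0$. It therefore suffices to prove
$$\mathbb E\big[H(u(Z),m)\mathbf 1\{Z\in\mathcal S\}\big]\le\alpha_\sigma. \tag{5}$$

**Step 2: the initial path.** On $\mathbb R^r\times\mathbb R^n$, define the nondecreasing functions
$$\varphi_n=\mathbf 1\{H\le\alpha_\sigma\},\qquad \varphi_k(u,z)=\mathbb E\,\varphi_n(u,z_1,\dots,z_k,Z_{k+1},\dots,Z_n).$$
Let $\gamma^{(0)}$ visit the points $(u(z),m)$, $z\in\mathcal S$, in increasing order, raising the first $r$ coordinates one at a time. Those coordinates never exceed $-v_0\le a_1$.

For $z\in\mathcal S$, we have $\varphi_n(u,z)=1$ whenever $u\ge u(z)$. By (3), $\nu_{\gamma^{(0)}}(\varphi_0)$ is at least the left side of (5).

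**Step 3: insertion.** Suppose that along $\gamma^{(k-1)}$:

- the coordinates $z_k,\dots,z_n$ equal their means;
- every increase starts from a value at most $a_k$;
- the first $r$ coordinates are at most $-v_0$.

These properties hold for $k=1$. If $Z_k$ is constant, take $\gamma^{(k)}=\gamma^{(k-1)}$. Otherwise apply Lemma A.2 to coordinate $z_k$ with $\varphi=\varphi_k$, so that $\bar\varphi=\varphi_{k-1}$, and let $\gamma^{(k)}$ be the resulting lift. In both cases
$$\nu_{\gamma^{(k)}}(\varphi_k)\ge\nu_{\gamma^{(k-1)}}(\varphi_{k-1}).$$
The three properties persist because the $a_k$ are sorted.

Finally, by (3), $\nu_{\gamma^{(n)}}(\varphi_n)$ equals the value of $H$ at the first vertex where $H\le\alpha_\sigma$, or zero if there is none. This proves (5). ∎

### A.2 Proofs of Theorem 1 and Corollary 3

We first show that, for $t>0$ and any integer $N\ge nt+(r-1)\max(1,t)$,
$$\mathbb P(\mathrm{Bin}(N,\rho)<r)\le q_{(\rho,\dots,\rho)}(t). \tag{6}$$
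Note that $N\ge r$. The left side is $\mathbb P(U>\rho)$, where $U$ is the $r$th smallest of $N$ independent uniforms. The assumption gives $N-r+1+j\ge t(n+j)$ for $0\le j<r$. Rényi's representation of exponential order statistics, used with $N$ and then with $n+r-1$ variables, gives
$$U\le-\log(1-U)\overset d=\sum_{j=0}^{r-1}\frac{E_{j+1}}{N-r+1+j}\le\frac1t\sum_{j=0}^{r-1}\frac{E_{j+1}}{n+j}\overset d=\frac1t\log\Big(1+\frac{\Gamma_r}{\Gamma_n'}\Big)\le\frac{\Gamma_r}{t\,\Gamma_n'}.$$
Here $\Gamma'_n$ is an independent $\mathrm{Gamma}(n,1)$ variable. This proves (6).

Apply Theorem 2 with $v_0=0$, $\mathcal S=\{z\ne0\}$ and $v=1/\hat t$. It gives
$$\mathbb E\big[q_m(\hat t)\mathbf 1\{Z\ne0\}\big]\le\alpha. \tag{7}$$
Suppose every $m_i\le\rho$. Given the history, the batch has $\mathrm{Bin}(\hat N,\rho)$ hits. By (6) and monotonicity, it falls short with probability at most $q_m(\hat t)$. So (7) proves Theorem 1 and the first part of Corollary 3.

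For the second part, $m_i\le C\rho$ implies $(1-\rho)^{\hat N}\le e^{-n\hat t\rho}\le q_m(\hat t)^{1/C}$. Apply Jensen's inequality and (7). ∎

### A.3 Proof of Theorem 4

First let the number of records be Poisson. The hits $D$ then form a Poisson process with intensity $\Lambda=n\mu P_X$. Put $\rho(x')=\int w(x',x)\mu(x)\,dP_X(x)$.

The directed matrix-tree theorem (Chaiken, 1982) gives
$$J_k(D):=\det\Big(I+\frac kn\mathcal L\Big)=\sum_{\mathcal F}\ \prod_{(j\to i)\in\mathcal F}\frac kn\,w(x_j,x_i).$$
The sum is over acyclic directed graphs on $D$ in which each vertex has at most one parent. Adding a point to $D$ cannot decrease $J_k$, since the new point may be left isolated.

We construct an auxiliary branching process of the type in Hawkes and Oakes (1974). Its roots form a Poisson process with intensity $\Lambda$. Each individual $x'$ has an infinite sequence of independent broods, each Poisson with intensity $w(x',\cdot)\Lambda/n$. Let $D_k$ be the population obtained when every individual keeps its first $k$ broods. Then $D_1\subseteq D_2\subseteq\cdots$.

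For a given genealogy, multiply the Poisson likelihoods of the roots and of each individual's children. Summing over genealogies shows that, on finite configurations, the law of $D_k$ has density
$$J_k(D)\exp\Big(-k\sum_{x\in D}\rho(x)\Big)$$
relative to the law of the hits.

Given $D$, a batch of $k$ analogs per hit contains no hit with probability at most $\exp(-k\sum_{x\in D}\rho(x))$. Since $J_{\hat k}\ge1/\alpha$, the error is at most
$$\alpha\sum_{k\ge1}\mathbb P\big(D_k\text{ is finite and }\hat k(D_k)=k\big).$$
These events are disjoint. Indeed, if $\hat k(D_k)=k<k'$ and $D_{k'}$ is finite, then $J_k(D_{k'})\ge J_k(D_k)\ge1/\alpha$, so $\hat k(D_{k'})\le k$. The error is thus at most $\alpha$.

For fixed $n$, the hits have the same law given their number $h$. The ratio of the $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ probabilities at $h\le n$ is
$$e^{n\pi}(1-\pi)^n\prod_{i=0}^{h-1}\frac{1-i/n}{1-\pi}.$$
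Discard the factors below 1 and compare the rest with an integral. The logarithm of the ratio is then at most
$$n\pi+(n-1)\log(1-\pi)+n\int_0^\pi\log\frac{1-x}{1-\pi}\,dx=-\log(1-\pi).$$
So the error grows by a factor of at most $1/(1-\pi)$. ∎

### A.4 Proofs of Proposition 5 and Theorem 6

*Proposition 5.* The variable $\sum_iZ_iE_i/(n\rho)$ has mean 1 and variance at most $2\mathbb EZ_1^2/(n\rho^2)\to0$. So $q_Z(x/(n\rho))\to F_r(x)$ in probability for each $x>0$. By monotonicity, $n\rho\hat t\to F_r^{-1}(\alpha)$. The hypotheses force $n\to\infty$, so $\rho(\hat N-n\hat t)\to0$ in probability. ∎

*Theorem 6.* Let $J(t)=\prod_i(1+tZ_i)$ and $L(t)=J(t)/(1+t\rho)^n$, so that $\mathbb EL(t)=1$. The modified rule returns $\lceil n\tau\rceil$ candidates, where $(1+\tau\bar w)J(\tau)=1/\alpha$. Since $\tau\le T:=1/(\alpha\bar w)$,
$$1=\mathbb EL(T)=\mathbb EL(\tau)+\int_0^T\mathbb E\big[L'(t)\mathbf 1\{\tau\le t\}\big]\,dt,$$
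where
$$L'(t)=\sum_i\frac{Z_i-\rho}{(1+t\rho)^{n+1}}\prod_{j\ne i}(1+tZ_j).$$

Let $\tau_i$ be $\tau$ recomputed with $Z_i$ set to zero. Because $Z_i\le\bar w$, we have $\tau\le\tau_i\le\hat t$. The event $\{\tau_i\le t\}$ does not involve $Z_i$, so the $i$th summand has mean zero on it. Removing these events and bounding $Z_i-\rho$ by $Z_i$ gives
$$\mathbb E\big[L'(t)\mathbf 1\{\tau\le t\}\big]\le\mathbb E\big[J'(t)(1+\tau\rho)^{-n}\mathbf 1\{\tau\le t<\hat t\}\big].$$
Now integrate and use $J\le1/\alpha$ on $[0,\hat t)$. This yields $\mathbb E(1+\tau\rho)^{-n}\ge\alpha$.

Two elementary bounds finish the proof, in which we may assume $\rho<1$. First, for $s,y\ge0$,
$$e^{-ys}\le e^{-y}-ye^{-y}(s-1)+(s-1)^2.$$
This holds because the second divided difference of $s\mapsto e^{-ys}$ at $(1,1,s)$ is nonincreasing in $s$ and is at most 1 at $s=0$. Averaging over $s=\Gamma_n/n$ gives $(1+y/n)^{-n}\le e^{-y}+1/n$.

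Second, with $s=(1-\rho)^x$,
$$e^{-x\rho}\le s^{1-\rho}\le(1-\rho)s+\rho\le(1-\rho)^{\lceil x\rceil}+\rho .$$
Taking $x=n\tau$ and $y=n\tau\rho$ gives $\mathbb E(1-\rho)^{\lceil n\tau\rceil}\ge\alpha-\rho-1/n$. ∎

### A.5 Proof of Theorem 7

Let $t>0$ solve $nt+(r-1)\max(1,t)=N$. Then $\hat N_{\alpha/\delta}>N$ exactly when $q_Z(t)>\alpha/\delta$.

**Step 1: an instance with fewer hits.** We use the tilt familiar from empirical likelihood (Owen, 2001). Set
$$\mu_\lambda=\frac{\mu}{1+\lambda w},\qquad \rho_\lambda=\mathbb E_Q\,\mu_\lambda,\qquad J=\prod_i(1+\lambda Z_i).$$
The gamma hazard rate $\eta=-F_r'/F_r$ is continuous and nondecreasing, with values in $[0,1]$. By the intermediate value theorem, some $\lambda\in[0,t]$ satisfies $\lambda=t\,\eta(x_0)$, where $x_0=nt\rho_\lambda$.

Since $\log F_r$ is concave, $F_r(x)\le F_r(x_0)e^{-\eta(x_0)(x-x_0)}$. Substituting $x=t\sum_iZ_iE_i$ and averaging over the exponentials gives
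$$q_Z(t)\le F_r(x_0)\,e^{n\lambda\rho_\lambda}/J. \tag{8}$$

**Step 2: validity on that instance.** Let $P_\lambda$ be the law of a record under $\mu_\lambda$, and let $\beta=\mathbb P(\mathrm{Bin}(N,\rho_\lambda)<r)$. Define a law $\tilde{\mathbb P}$ for the observations as follows.

- The records are i.i.d. from $\tilde P=(1+\lambda wy)P_\lambda/(1+\lambda\rho_\lambda)$.
- Independently, the candidates' features have their law under $\mu_\lambda$, conditioned on there being fewer than $r$ hits.

Validity under $\mu_\lambda$ gives
$$\alpha\ge\beta\,(1+\lambda\rho_\lambda)^n\,\tilde{\mathbb E}[\mathbf 1_A/J]. \tag{9}$$

We have $n\lambda\rho_\lambda\le x_0\le N\rho=O(1)$ and $0\le N\rho_\lambda-x_0\le(r-1)(\varepsilon+N\rho/n)\to0$. Le Cam's inequality puts a sum of independent $\mathrm{Bernoulli}(p_j)$ variables within total variation $\sum_jp_j^2$ of the Poisson law with the same mean. Since $F_r(x_0)$ is bounded away from zero, it follows that
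$$\beta(1+\lambda\rho_\lambda)^n=(1+o(1))\,F_r(x_0)e^{n\lambda\rho_\lambda}.$$
By (8) and (9), $\tilde{\mathbb E}[\mathbf 1_Aq_Z(t)]\le\alpha+o(1)$. Markov's inequality then gives
$$\tilde{\mathbb P}\big(A,\ q_Z(t)>\alpha/\delta\big)\le\delta+o(1).$$

**Step 3: $\tilde{\mathbb P}$ is close to $\mathbb P$.** Let $d=\mu-\mu_\lambda$, so that $\mathbb E_Pd=\lambda\rho_\lambda$. Then
$$\mathrm{KL}(P\|\tilde P)=\log(1+\lambda\rho_\lambda)+\mathbb E_P\Big[(1-\mu)\log\frac{1-\mu}{1-\mu_\lambda}\Big]\le\mathbb E_Pd-\mathbb E_P[(1-\mu)d]\le\varepsilon\lambda\rho_\lambda .$$
The divergence between the two laws of the history is therefore at most $\varepsilon N\rho\to0$. By Pinsker's inequality, their total variation distance also vanishes.

Let $S=\sum_{j\le N}\mu_\lambda(X_{n+j})$. By Le Cam's inequality, the density of the conditioned features relative to $Q_X^N$ is within $\varepsilon S/\beta$ of $F_r(S)/\beta$. Under $Q_X^N$, the sum $S$ has mean $N\rho_\lambda$ and variance at most $\varepsilon N\rho\to0$. As $F_r$ is Lipschitz, the density tends to 1 in $L^1$.

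Hence the total variation distance between $\tilde{\mathbb P}$ and $\mathbb P$ tends to zero, and the bound of Step 2 holds under $\mathbb P$. ∎

### A.6 Proof of Proposition 8

ConfHit returns a batch only if its p-value for all $N$ candidates is at most $\alpha$. Laghuvarapu et al. (2026, Section 3.1) prove that, under covariate shift, this has probability at most $\alpha$ given that all $N$ candidates are inactive.

Inactive candidates have law $Q_0=(1-\mu)Q_X/(1-\rho)$, and
$$\mathrm{KL}(Q_0\|Q_X)\le\chi^2(Q_0\|Q_X)=\frac{\mathrm{Var}_Q\,\mu}{(1-\rho)^2}\le\frac{\varepsilon\rho}{(1-\varepsilon)^2}.$$
Pinsker's inequality for $N$ candidates gives the bound with $N\rho$.

For the bound with $n\pi$, condition on the number $n_0\le n$ of inactive records. ConfHit uses only these records, and they are i.i.d. from $(1-\mu)P_X/(1-\pi)$. Replacing this law by $P_X$ produces an instance with $\mu\equiv0$, on which ConfHit returns a batch with probability at most $\alpha$. By the same calculation, the replacement changes that probability by at most $\sqrt{n\varepsilon\pi/2}/(1-\varepsilon)$. ∎
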